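# Certified Evaluation under Coefficient Tolerance: A Sharp Threshold for Formulation Isomorphism with Dense Random References

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based evaluation accepts a generated optimization model when its coefficients equal those of a reference up to reordering. We ask what happens when coefficients need only agree within a tolerance ε, the reference has random data, and the candidate is arbitrary. For constraint matrices with bounded aspect ratio and i.i.d. entries from a fixed nonconstant law, the answer changes at exactly half the range of the data. For every fixed tolerance below this value, the reference has, with high probability, an efficiently verifiable certificate under which a polynomial-time algorithm is correct on every candidate. The algorithm also tolerates a small constant fraction of arbitrarily wrong entries in each row and column. From half the range on, the problem is NP-hard for a typical reference, provided that its costs and right-hand sides lie in the same range and it has one constraint sense and one variable type. For uniform data, the tolerant Weisfeiler–Lehman test fails in every fixed dimension. Finally, for sparsity patterns with comparable and at least logarithmic degrees, one semidefinite program handles a small constant tolerance once the nonzero coefficients are perturbed by uniform noise.

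## 1. Introduction

Benchmarks for automated optimization modeling must decide whether a generated formulation agrees with a reference. Wang et al. (2026) proposed ORGEval, which treats this decision as isomorphism of weighted bipartite graphs. Their guarantee has two parts. A checkable condition, symmetric decomposability (SD), makes the Weisfeiler–Lehman (WL) test correct against every candidate. Under mild assumptions, references instantiated with random data satisfy that condition.

Both parts rely on exact equality of coefficients, which generated code does not always deliver. In an exact check of 48 outputs on the same benchmark, Nguyen et al. (2026) found that 18 of the 27 refutations involved differences consistent with rounding. A tolerance far below the gaps between reference coefficients is harmless, since each candidate coefficient can be moved to the nearest reference value. These gaps close quickly, however. Among a thousand uniform numbers in $[0,1]$, the smallest gap is about $10^{-6}$. Beyond that scale, agreement is no longer transitive, and coefficients no longer define colors.

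This raises a question: **how large a tolerance can a certified evaluator afford?** Only the reference is random. The candidate may depend on the data in any way, so its errors cannot be treated as independent noise.

We answer the question for dense random references. If the data are uniform on $[0,1]$, every fixed tolerance below $1/2$ can be handled in polynomial time, and tolerance $1/2$ is NP-hard. To our knowledge, earlier methods for matching random matrices under adversarial errors either take quasi-polynomial time (Arora et al., 2002) or confine the adversary to a vanishing fraction of the entries (Li, 2025). Appendix A discusses earlier work and the origins of our techniques.

The contributions are as follows.

- We introduce *spectral separation*, a condition on the reference under which tolerant isomorphism is decidable in polynomial time (Theorem 3.2). It holds with high probability for i.i.d. matrices of bounded aspect ratio, at every fixed tolerance below half the data range (Theorem 3.3).
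- We show that one semidefinite program suffices at small constant tolerance for uniformly perturbed sparse references whose degrees are comparable and at least a constant times logarithmic (Theorem 3.4).
- We prove that half the range is the exact threshold in the dense i.i.d. model, when the remaining instance data give no help (Theorem 4.1).
- We show that, for dense uniform data and constant tolerance, tolerant WL accepts an unrelated candidate up to logarithmic dimension (Theorem 4.2).

## 2. Background and Problem Formulation

### 2.1. Background

An LP/MILP instance $\mathcal P=(A,b,c,\circ,\tau)$ consists of a matrix $A\in\mathbb R^{m\times n}$, right-hand sides $b$, costs $c$, constraint senses $\circ$ and variable types $\tau$. We write $N=m+n$. A *line* is a row or a column, and $\|\cdot\|$ is the operator norm. The candidate is $\mathcal P'=(A',b',c',\circ',\tau')$. We assume that it has the same dimensions, since otherwise it is rejected at once.

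### 2.2. Problem Formulation

Fix rational numbers $\varepsilon,\delta\ge0$. An *alignment* is a pair $(\pi,\sigma)$ of permutations of the rows and the columns. It *violates* the cell $(i,j)$ if $|a_{ij}-a'_{\pi(i)\sigma(j)}|>\varepsilon$.

**Definition 2.1 (Tolerant Formulation Isomorphism).** An alignment is an *$(\varepsilon,\delta)$-isomorphism* if

1. it violates at most $\delta n$ cells in each row and at most $\delta m$ cells in each column;
2. it preserves senses and types, and matches right-hand sides and costs within $\varepsilon$.

When $\delta=0$ we call it an *$\varepsilon$-isomorphism*.

The case $\varepsilon=\delta=0$ is the formulation isomorphism of Wang et al. Coefficients enter our algorithms only through comparisons, which we count at unit cost. For rational input, all running times are also polynomial in the bit length.

**Definition 2.2 (Dense Random Reference).** Fix a probability law $\mu$ on $\mathbb R$ and a number $\rho\ge1$. A *dense random reference* has $\max(m,n)\le\rho\min(m,n)$, and the entries of $A$ are independent with law $\mu$. Its other components are arbitrary. For independent $a,\tilde a\sim\mu$, put
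$$\theta=\Pr\big(|a-\tilde a|>2\varepsilon\big).$$

The *range* of $\mu$ is the diameter of its support. Thus $\theta>0$ exactly when $\varepsilon$ is less than half the range. Asymptotic statements refer to $N\to\infty$.

We use the indicators $\chi(u,v)=\mathbf 1[|u-v|>\varepsilon]$ and $F(u,v)=\mathbf 1[|u-v|>2\varepsilon]$. The triangle inequality gives
$$F(u,v)\le\chi(u,z)+\chi(v,z).\tag{1}$$

## 3. Methodology

We guess the images of a constant number of lines and solve a semidefinite relaxation for the rest. If an isomorphism exists, inequality (1) turns any solution of the relaxation into an approximate fractional symmetry of the reference. It is therefore enough to rule out such symmetries, which is a property of the reference alone.

### 3.1. A Semidefinite Relaxation of Alignment

Fix rational $\gamma,q\in(0,1)$ with $q\le\gamma^2/100$. Let $t$ be the least integer with $e^{-2\gamma^2t}\le q^2/2$.

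A *seed* consists of a set $R$ of $t$ rows, a set $S$ of $t$ columns, and injections $\pi_0:R\to[m]$ and $\sigma_0:S\to[n]$. A row pair $(i,k)$ *fails* the seed if
$$\sum_{j\in S}\chi(a_{ij},a'_{k\sigma_0(j)})>(\delta+\gamma)t.$$
Failure of a column pair $(j,l)$ is defined in the same way from $R$ and $\pi_0$.

The relaxation has a symmetric matrix variable $G$ with entries in $[0,1]$, indexed by the $m^2$ row pairs and the $n^2$ column pairs. Its diagonal entries are denoted by $x_{ik}$ and $y_{jl}$. The entry between a row pair and a column pair is denoted by $p_{ik,jl}$. The constraints are:

- **(P1)** The matrices $x$ and $y$ are doubly stochastic. For all values of the free indices,
$$\sum_l p_{ik,jl}=\sum_j p_{ik,jl}=x_{ik},\qquad \sum_k p_{ik,jl}=\sum_i p_{ik,jl}=y_{jl}.$$
- **(P2)** For all $i,k$, we have $\sum_{j,l}p_{ik,jl}\,\chi(a_{ij},a'_{kl})\le\delta n\,x_{ik}$.
- **(P3)** The failing row pairs have total $x$-mass at most $qm$. The failing column pairs have total $y$-mass at most $qn$.

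These constraints define a rational polytope. To *solve* the relaxation is to find a point of this polytope that maximizes the concave function $\lambda_{\min}(G)$ to within $N^{-2}$, or to report that the polytope is empty. The ellipsoid method does this in polynomial time (Grötschel et al., 1988).

### 3.2. Sufficient Condition for Tolerant Isomorphism Testing

Let $R$ and $S$ be sets of $t$ rows and $t$ columns. Rows $i,k$ of the reference are *close* if
$$\sum_{j\in S}F(a_{ij},a_{kj})\le(2\delta+2\gamma)t.$$
A row is *heavy* if more than $qm$ rows are close to it. Close and heavy columns are defined likewise, using $R$ and $qn$. Put
$$\begin{aligned}
\mathcal R&=\{(i,k)\text{ close}: i\text{ not heavy},\ i,k\notin R,\ i\ne k\},\\
\mathcal C&=\{(j,l)\text{ close}: j\text{ not heavy},\ j,l\notin S\}.
\end{aligned}$$

**Definition 3.1 (Spectrally Separated Instance).** An instance with $\min(m,n)\ge2t/q$ is *spectrally separated* if there is a rational matrix $g\in[-\frac12,1]^{m\times n}$, called a *certificate*, such that:

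1. Any two distinct rows, and any two distinct columns, differ by more than $2\varepsilon$ in at least a $2\delta+\gamma$ fraction of their positions.
2. Every row of $g$ has mean at least $\delta+\gamma/2$.
3. For all $R$ and $S$, at most $qm$ rows and at most $qn$ columns are heavy, and the $\mathcal R\times\mathcal C$ matrix
$$M_{ik,jl}=F(a_{ij},a_{kl})-g_{ij}-g_{kl}$$
satisfies $\|M\|\le\gamma^2\sqrt{mn}/8$.

A certificate can be verified exactly in time $N^{O(t)}$. As with SD, this is done once for each reference.

### 3.3. Equivalence Evaluation under Tolerance

**Algorithm 1** Tolerant Equivalence Detection

1. For every seed whose relaxation is nonempty:
   - Solve the relaxation.
   - For each $j$, let $\sigma(j)$ be an $l$ that minimizes $\sum_{i,k}x_{ik}\,\chi(a_{ij},a'_{kl})$.
   - For each $i$, let $\pi(i)$ be a $k$ that minimizes $\sum_j\chi(a_{ij},a'_{k\sigma(j)})$.
   - If $(\pi,\sigma)$ is an $(\varepsilon,\delta)$-isomorphism, return **Equivalent**.
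2. Return **Not equivalent**.

**Theorem 3.2.** *If the reference is spectrally separated, then Algorithm 1 decides $(\varepsilon,\delta)$-isomorphism correctly for every candidate. It runs in time $N^{O(t)}$.*

**Theorem 3.3.** *Fix $\mu,\rho,\varepsilon,\delta$ with $\eta:=\theta-2\delta>0$. There are constants $\gamma$ and $q$, with $t=O(\eta^{-2}\log(2\rho/\eta))$, for which a dense random reference is spectrally separated with probability $1-e^{-\Omega(N)}$. A certificate is obtained by rounding the numbers*
$$g_{ij}=\mu\{a:|a-a_{ij}|>2\varepsilon\}-\theta/2$$
*toward zero to multiples of $N^{-3}$.*

The proofs are in Appendices B.1 and B.3. The two theorems give certified polynomial-time evaluation in the following cases, among others.

| Law of the coefficients | Errors allowed in the candidate |
|---|---|
| Uniform on $[0,1]$ | any fixed $\varepsilon<\frac12$, with $\delta<\frac12(1-2\varepsilon)^2$ |
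| Gaussian | any fixed $\varepsilon$, with $\delta$ small enough |
| Uniform on $\{0,1\}$ | $\varepsilon=0$, with any fixed $\delta<\frac14$ |

**Remark.** Two rows of the reference differ by more than $2\varepsilon$ in about a $\theta$ fraction of their positions. The hypothesis $2\delta<\theta$ is thus the usual condition for decoding up to half the minimum distance.

### 3.4. Sparse References

The exponent in Theorem 3.2 is large because of the enumeration of seeds. For small tolerances no seeds are needed, and the reference may be sparse and structured.

**Theorem 3.4.** *For every $\rho\ge1$ there are $\varepsilon_0,C>0$ with the following property. Let $\mathcal E\subseteq[m]\times[n]$ have between $D/\rho$ and $D$ cells in every line, where $D\ge C\log N$. Let $a_{ij}=\bar a_{ij}+\xi_{ij}$ on $\mathcal E$ and $a_{ij}=0$ elsewhere. Here the $\bar a_{ij}$ are arbitrary fixed numbers, and the $\xi_{ij}$ are independent and uniform on $[0,1]$. Fix $\varepsilon\le\varepsilon_0$ and $\delta=0$.*

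*With probability $1-o(1)$, the reference satisfies a condition, checkable in polynomial time, under which a single relaxation with constraints (P1) and (P2) decides $\varepsilon$-isomorphism for every candidate.*

The condition and the proof are in Appendix B.4.

## 4. Limits of Tolerant Evaluation

Two questions remain. Can the tolerance be increased further? Could a tolerant version of WL replace the relaxation?

### 4.1. Hardness from Half the Range On

**Theorem 4.1.** *Suppose that $\mu$ is not a point mass and is supported in an interval $[\alpha,\beta]$ with $\beta-\alpha\le2\varepsilon$. Consider a dense random reference whose costs and right-hand sides lie in $[\alpha,\beta]$, with one constraint sense and one variable type.*

*There is a polynomial-time algorithm that takes the reference and a 3-CNF formula and outputs a candidate, with the following property. With probability $1-e^{-\Omega(N)}$ over the reference, for every formula with at most $\sqrt N$ clauses, the candidate is $\varepsilon$-isomorphic to the reference if and only if the formula is satisfiable.*

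Suppose that $\mu$ can be sampled efficiently, for example because it is uniform on a decimal grid. A polynomial-time evaluator that is correct on all candidates for most of these references would then imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

For atomless $\mu$, all matrix entries are distinct almost surely. WL then gives every node its own color, so these hard references are SD. The proof of Theorem 4.1 is in Appendix B.5.

### 4.2. The WL Test under Tolerance

The $d$-dimensional WL test is characterized by a game with $d+1$ pairs of pebbles (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pair of pebbles, Duplicator chooses an alignment, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled pairs a partial isomorphism. ORGEval uses the case $d=1$.

Define *tolerant $d$-WL* by the same game, except that pebbled coefficients, costs and right-hand sides need only agree within $\varepsilon$. The test accepts if Duplicator can play forever. It accepts every $\varepsilon$-isomorphic pair.

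**Theorem 4.2.** *Let two $m\times n$ instances of bounded aspect ratio have one common constraint sense and one common variable type. Let all their matrix entries, costs and right-hand sides be independent and uniform on $[0,1]$. If $0<\varepsilon\le\frac12$ and $\lceil2/\varepsilon\rceil^{d+1}\le N^{1/5}$, then with probability $1-o(1)$ the instances are not $\varepsilon$-isomorphic, yet tolerant $d$-WL accepts them.*

At constant tolerance, this test therefore needs dimension $\Omega(\log N)$. The proof is in Appendix B.6.

## 5. Conclusion

For dense random references, certified evaluation remains possible in polynomial time at every fixed tolerance below half the data range. Under the conditions of Theorem 4.1 it becomes NP-hard at that point. The certificate is spectral, and no fixed dimension of tolerant WL can take its place.

These are complexity results, and we have not implemented the algorithms. The hardness theorem covers only $\delta=0$. We leave open the threshold for unbounded aspect ratios and for sparse models, including network models whose coefficients are mostly fixed constants.

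## A. Related Work

**Modeling Equivalence Evaluation** The plan of certifying a random reference once and then testing arbitrary candidates comes from Wang et al. (2026). ReformMatch (Nguyen et al., 2026) and FLARE (Robbins et al., 2026) accept broader classes of reformulations. They verify exact identities, and their search for a correspondence can be inconclusive.

**Approximate Isomorphism and Random Graph Matching** Isomorphism with a list of permitted images for each vertex is NP-complete (Lubiw, 1981). Robust graph isomorphism is hard under the random 3XOR hypothesis (O'Donnell et al., 2014). Those reductions construct both inputs, whereas Theorem 4.1 must use the random reference it is given. The method of Arora et al. (2002) approximates dense alignment problems in quasi-polynomial time by guessing logarithmically many images.

For symmetric random matrices with independent noise, polynomial-time matching is known at constant correlation (Ding & Li, 2022; Mao et al., 2023). Ding and Li also start from a constant number of guessed pairs. The closest adversarial result we know is that of Li (2025). It allows independent Gaussian noise together with corruption of a principal submatrix on an inverse-polylogarithmic fraction of the vertices. In our rectangular setting, the adversary may move every entry by a constant and also replace a constant fraction of each line.

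**Origins of the Techniques** The matrix of compatibilities between possible matches is used in spectral matching (Leordeanu & Hebert, 2005). Our relaxation is a variant of the standard one for quadratic assignment (Zhao et al., 1998).

In the dense model, an $\varepsilon$-isomorphism is a biclique on $N$ vertices in a compatibility graph with $\Theta(N^2)$ vertices. This is the scale at which planted cliques become tractable. We borrow two ideas from that problem: guessing a few vertices to gain a constant factor (Alon et al., 1998), and using a semidefinite program to withstand an adversary (Feige & Krauthgamer, 2000). Their analyses assume independent edges, while our graph has $\Theta(N^4)$ potential edges governed by $\Theta(N^2)$ random numbers. Lemma B.2 handles this dependence. Its comparison with a scalar matrix adapts a trace argument familiar from Haagerup and Thorbjørnsen (1999) and Bandeira and van Handel (2016).

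## B. Proofs

### B.1. Proof of Theorem 3.2

We first record how positivity is used. If $G+N^{-2}I\succeq0$, then this matrix is the Gram matrix of vectors $u_{ik}$ and $v_{jl}$ with
$$\langle u_{ik},v_{jl}\rangle=p_{ik,jl},\qquad|u_{ik}|^2=x_{ik}+N^{-2},\qquad|v_{jl}|^2=y_{jl}+N^{-2}.$$
Let $M$ be any matrix indexed by a set $\mathcal R$ of row pairs and a set $\mathcal C$ of column pairs. Apply the operator norm bound in each coordinate of the vectors, and then Cauchy–Schwarz. This gives
$$\Big|\sum_{\mathcal R\times\mathcal C}M_{ik,jl}\,p_{ik,jl}\Big|\le\|M\|\sqrt{(x(\mathcal R)+1)(y(\mathcal C)+1)}.\tag{2}$$

There are at most $N^{4t}$ seeds, which gives the running time. The algorithm accepts only after verifying an isomorphism. It remains to show that it finds one whenever one exists. Reorder the candidate so that the identity is an $(\varepsilon,\delta)$-isomorphism.

**Step 1: a good seed.** Let $\pi_0$ and $\sigma_0$ be the inclusions, and choose $S$ uniformly at random. Each row has at most $\delta n$ violated cells. By Hoeffding's inequality for sampling without replacement, each pair $(k,k)$ fails with probability at most $e^{-2\gamma^2t}\le q$. Hence some $S$ makes at most $qm$ diagonal row pairs fail. Likewise, some $R$ makes at most $qn$ diagonal column pairs fail.

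Fix this seed, and let $z$ be the indicator vector of all diagonal pairs. The matrix $zz^\top$ is positive semidefinite and satisfies (P1)–(P3). The computed solution therefore satisfies $G+N^{-2}I\succeq0$.

**Step 2: little mass lies outside $\mathcal R$ and $\mathcal C$.** If neither $(i,k)$ nor $(k,k)$ fails, then $i$ and $k$ are close by (1). An off-diagonal row pair outside $\mathcal R$ is thus of one of four kinds:

- $(i,k)$ fails;
- $(k,k)$ fails;
- $i$ is heavy;
- $i$ or $k$ belongs to $R$.

Each kind has $x$-mass at most $qm$. For the first kind this is (P3). For the others it follows from double stochasticity, together with Step 1, condition 3 and $2t\le qm$. So these pairs have mass at most $4qm$. In the same way, the column pairs outside $\mathcal C$ have $y$-mass at most $4qn$.

**Step 3: $x$ is nearly diagonal.** Put $w=\sum_{i\ne k}x_{ik}$. Let $\sum'$ denote summation over all $i\ne k$ and all $j,l$. By (1),
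$${\sum}'p_{ik,jl}F(a_{ij},a_{kl})\le{\sum}'p_{ik,jl}\big(\chi(a_{ij},a'_{kl})+\chi(a_{kl},a'_{kl})\big)\le2\delta nw.$$
Here the first term is bounded by (P2). The second is bounded by (P1) and the limit on violated cells in row $k$. By (P1) and condition 2,
$${\sum}'p_{ik,jl}(g_{ij}+g_{kl})=\sum_{i\ne k}x_{ik}\Big(\sum_jg_{ij}+\sum_lg_{kl}\Big)\ge(2\delta+\gamma)nw.$$
Subtracting, we obtain
$$\gamma nw\le\Big|{\sum}'p_{ik,jl}\big(F(a_{ij},a_{kl})-g_{ij}-g_{kl}\big)\Big|.$$

Each bracket has absolute value at most 2. By Step 2 and (P1), the terms outside $\mathcal R\times\mathcal C$ have $p$-mass at most $8qmn$. By (2), the remaining terms contribute at most $2\|M\|\sqrt{mn}$. Therefore
$$\gamma nw\le16qmn+\gamma^2mn/4<\gamma^2mn/2,$$
and so $w<\gamma m/2$.

**Step 4: rounding is exact.** The score of $l=j$ for column $j$ is at most $\delta m+w$. Now let $l\ne j$. Since $\sum_i(1-x_{ii})=w$, the score of $l$ is at least
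$$\sum_i\chi(a_{ij},a'_{il})-w\ \ge\ \sum_iF(a_{ij},a_{il})-\delta m-w\ \ge\ (\delta+\gamma)m-w,$$
by (1) and condition 1. This exceeds $\delta m+w$, so $\sigma$ is the identity.

For row $i$, the score of $k=i$ is then at most $\delta n$. Every other score is at least $(\delta+\gamma)n$, again by (1) and condition 1. Hence $\pi$ is the identity, and the algorithm accepts. ∎

### B.2. Proof Preparation for Theorems 3.3 and 3.4

We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13), applied to the symmetric dilation of a rectangular matrix. The constants $C_0,C_1,\dots$ are absolute.

**Fact B.1.** *Let $X$ have at most $N$ rows and at most $N$ columns, with independent centered entries bounded by 2 in absolute value. Suppose that the variances in every line sum to at most $V$. Then $\Pr(\|X\|\ge C_0\sqrt V+s)\le2Ne^{-s^2/C_0}$ for all $s\ge0$.*

Integrating the tail gives, for every integer $r\ge\log N$,
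$$\big(\mathbb E\|X\|^{2r}\big)^{1/2r}\le C_1(\sqrt V+\sqrt r).\tag{3}$$

**Lemma B.2.** *Let $\mathcal E\subseteq[m]\times[n]$ have at most $D$ cells in every line, and let $(a_e)_{e\in\mathcal E}$ be independent. Let $K$ be a function with $|K|\le2$ such that, for distinct $e,f\in\mathcal E$,*
$$\mathbb E[K(a_e,a_f)\mid a_e]=\mathbb E[K(a_e,a_f)\mid a_f]=0.$$
*Fix a set $\mathcal R$ of off-diagonal row pairs and any set $\mathcal C$ of column pairs. Define an $\mathcal R\times\mathcal C$ matrix by $M_{ik,jl}=K(a_{ij},a_{kl})$ if both cells lie in $\mathcal E$, and $M_{ik,jl}=0$ otherwise. Let $M^{ij}$ be the block with first indices $i$ and $j$. Suppose that, given $a_{ij}$, the variances in every line of $M^{ij}$ sum to at most $V$. Then, for every integer $r\ge\log N$,*
$$\Pr\Big(\|M\|>C_2(\sqrt D+\sqrt r)(\sqrt V+\sqrt r)\Big)\le e^{-r}.$$

*Proof.* For $I\subseteq[m]$, let $M_I$ keep the rows $(i,k)$ of $M$ with $i\in I$ and $k\notin I$, and set the other rows to zero. Since $i\ne k$ throughout $\mathcal R$, the average of $M_I$ over all $I$ is $M/4$. By Minkowski's inequality, it suffices to bound the $2r$-th moment of $\|M_I\|$ for each fixed $I$.

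Condition on the entries in the rows outside $I$. For $i\in I$, the block $M_I^{ij}$ is now a centered function of $a_{ij}$ alone, and the other blocks vanish. The blocks are therefore independent. Let $\widetilde M$ be obtained by multiplying them by independent uniform signs $s_{ij}$. The symmetrization inequality gives
$$\mathbb E\|M_I\|^{2r}\le2^{2r}\,\mathbb E\operatorname{tr}(\widetilde M\widetilde M^\top)^r.$$

Let $\Lambda=\max_{i,j}\|M^{ij}\|$. Let $Z$ be the $m\times n$ matrix with entries $s_{ij}$ on $\mathcal E$ and zero elsewhere. Expand the trace over the closed walks $i_1,j_1,\dots,i_r,j_r,i_1$ in the bipartite graph $\mathcal E$.

Each walk contributes a product of $2r$ signs times the trace of a product of $2r$ blocks and transposed blocks. That trace has absolute value at most $m\Lambda^{2r}$. The product of signs has expectation 0 or 1, and these expectations sum to $\mathbb E\operatorname{tr}(ZZ^\top)^r$. Hence
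$$\mathbb E\operatorname{tr}(\widetilde M\widetilde M^\top)^r\le m^2\;\mathbb E\Lambda^{2r}\;\mathbb E\|Z\|^{2r}.$$

Inequality (3) applies to $Z$ with variance bound $D$. Given $a_{ij}$, the block $M^{ij}$ has independent centered entries, so (3) also gives
$$\mathbb E\Lambda^{2r}\le mn\big(C_1(\sqrt V+\sqrt r)\big)^{2r}.$$
Since $N^{4/(2r)}\le e^2$, we conclude that
$$\big(\mathbb E\|M\|^{2r}\big)^{1/2r}\le8e^2C_1^2(\sqrt D+\sqrt r)(\sqrt V+\sqrt r).$$
Markov's inequality completes the proof. ∎

### B.3. Proof of Theorem 3.3

Choose a rational $\gamma\in[\eta/4,\eta/3]$, so that $\theta\ge2\delta+3\gamma$. The constant $q$ is chosen below. We first work with the unrounded matrix $g$. Its entries are independent, lie in $[-\frac12,1]$, and have mean $\theta/2$.

Hoeffding's inequality and a union bound show that, with probability $1-e^{-\Omega(N)}$, condition 1 holds and every row of $g$ has mean at least $\delta+\gamma$.

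Now fix $R$ and $S$. Two distinct rows are close with probability at most $e^{-2\gamma^2t}\le q^2/2$. The number of close ordered row pairs thus has mean at most $m+q^2m^2/2$. Changing one row changes this number by at most $2m$. By McDiarmid's inequality, the number is at most $q^2m^2$ with probability $1-e^{-\Omega(N)}$, and in that case at most $qm$ rows are heavy. The same argument applies to columns.

Condition on all entries in the rows of $R$ and in the columns of $S$. This fixes $\mathcal R$ and $\mathcal C$. The matrix $M$ involves only the other entries, which remain independent with law $\mu$. Its kernel is
$$K(u,v)=F(u,v)-f(u)-f(v)+\theta,\qquad f(u)=\mathbb E_{a\sim\mu}F(u,a),$$
which has mean zero in each argument.

Every block has at most $qm$ rows and $qn$ columns. We may therefore apply Lemma B.2 with $D=N$, $V=4qN$ and $r=\lceil qN\rceil$. With probability at least $1-e^{-qN}$,
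$$\|M\|\le C_3\sqrt q\,N\le2C_3\sqrt{q\rho}\,\sqrt{mn}.$$
Take a rational $q$ of order $\gamma^4/\rho$, small enough that $q\le\gamma^2/100$ and the last bound is at most $\gamma^2\sqrt{mn}/9$. This choice gives the stated bound on $t$.

There are at most $N^{2t}$ pairs $(R,S)$, so the total failure probability is $e^{-\Omega(N)}$. Rounding $g$ changes each row mean by at most $N^{-3}$ and each norm $\|M\|$ by at most $2mnN^{-3}$. For large $N$, all conditions of Definition 3.1 follow. ∎

### B.4. Proof of Theorem 3.4

Take $\varepsilon_0\le1/32$ and define
$$K(u,v)=\mathbf 1[\operatorname{dist}(u-v,\mathbb Z)\le2\varepsilon]-4\varepsilon.$$
Form $M$ as in Lemma B.2, with $\mathcal R$ and $\mathcal C$ consisting of all off-diagonal pairs. The checkable condition has two parts:

- **(a)** For all rows $i\ne k$, at least $D/(2\rho)$ columns $j$ satisfy both $|a_{ij}|>2\varepsilon$ and $|a_{ij}-a_{kj}|>2\varepsilon$. The same holds with rows and columns exchanged.
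- **(b)** $\|M\|\le D/(20\rho)$.

**The condition holds with high probability.** Given row $k$, the cells of $\mathcal E$ in row $i$ miss the requirement in (a) independently, each with probability at most $8\varepsilon\le1/4$. More than half of them miss it with probability at most $e^{-D/(8\rho)}$. For large $C$, a union bound proves (a).

Every entry on $\mathcal E$ is uniform modulo 1. Hence $K$ is conditionally centered and has conditional variance at most $4\varepsilon$. Apply Lemma B.2 with $V=4\varepsilon D$ and $r=\lceil\log N\rceil$. This proves (b) when $\varepsilon_0$ is small and $C$ is large in terms of $\rho$.

**The condition implies correctness.** Suppose, after reordering the candidate, that the identity is an $\varepsilon$-isomorphism. As in Appendix B.1, the computed solution satisfies $G+N^{-2}I\succeq0$. By (P2) and (1),
$$p_{ik,jl}>0\ \Longrightarrow\ |a_{ij}-a_{kl}|\le2\varepsilon.\tag{4}$$
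Let $w$ be the larger of the off-diagonal masses of $x$ and $y$. Let $T$ be the sum of $p_{ik,jl}$ over all $i\ne k$ and $j\ne l$ with both cells in $\mathcal E$.

For $i,k,j$ as in (a), implication (4) shows that $p_{ik,jl}>0$ forces $l\ne j$ and puts both cells in $\mathcal E$. Summing with (P1), and doing the same for columns, gives $T\ge Dw/(2\rho)$.

By (4), the matrix $M$ equals $1-4\varepsilon\ge1/2$ on every positive term of $T$. Inequality (2) and part (b) now give
$$\frac{Dw}{4\rho}\le\frac T2\le\|M\|(w+1)\le\frac{D(w+1)}{20\rho}.$$
Thus $w\le1/4$, and every diagonal entry of $x$ and $y$ is at least $3/4$.

The evaluator selects the largest entry in each row of $x$ and $y$ and verifies the resulting alignment. It accepts exactly when an $\varepsilon$-isomorphism exists. ∎

### B.5. Proof of Theorem 4.1

Choose $h\in[\alpha,\beta)$ with $0<\nu:=\Pr(a\le h)<1$, and put $H_{ij}=\mathbf 1[a_{ij}\le h]$.

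From an $m\times n$ zero-one matrix $Q$, build a candidate as follows. Its matrix entry is $h-\varepsilon$ where $Q_{ij}=1$. All its other matrix entries, costs and right-hand sides equal $(\alpha+\beta)/2$. Its senses and types are those of the reference.

A number in $[\alpha,\beta]$ is always within $\varepsilon$ of the midpoint. It is within $\varepsilon$ of $h-\varepsilon$ exactly when it is at most $h$. So the candidate is $\varepsilon$-isomorphic to the reference if and only if there are permutations $\pi,\sigma$ with
$$Q_{ij}=1\ \Longrightarrow\ H_{\pi(i)\sigma(j)}=1.\tag{5}$$

**Two properties of $H$.** With probability $1-e^{-\Omega(N)}$, both of the following hold.

*Extension.* Every zero-one pattern on at most six columns occurs in more than $6\sqrt N$ rows. The same holds with rows and columns exchanged. This follows from Hoeffding's inequality and a union bound.

*Rigidity.* Declare any sets of at most $6\sqrt N$ rows and at most $6\sqrt N$ columns *free*. Call the other lines *pinned*, and call a cell pinned if both its lines are. If $(\pi,\sigma)$ sends every pinned cell with $H=1$ to a cell with $H=1$, then it fixes every pinned line.

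To prove rigidity, fix the free sets and the restriction of $(\pi,\sigma)$ to the pinned lines. Suppose that $s\ge1$ pinned lines are moved. For large $N$, at least $s\min(m,n)/4$ pinned cells are then moved. The map on cells is injective, so at least a third of the pairs (moved cell, image) can be chosen mutually disjoint. Each such pair has values $(1,0)$ with probability $\nu(1-\nu)$, independently. The probability that none does is $e^{-\Omega(sN)}$. There are $e^{O(\sqrt N\log N)}$ choices of free sets and at most $N^{2s}$ restrictions. A union bound, summed over $s$, proves rigidity.

**The reduction.** We use the standard form of 3-SAT in which every clause has three distinct variables. For each variable $v$, reserve two columns $v^0,v^1$.

For each clause $C$, reserve three rows $C^1,C^2,C^3$, as follows. On the six columns of the variables of $C$, the row $C^r$ of $H$ must have exactly one zero. This zero lies in column $v^z$, where $v$ is the variable of the $r$-th literal and the value $z$ falsifies that literal. By extension, distinct rows with these patterns can be found greedily.

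Declare the reserved lines free, and define $Q$ as follows.

- On pinned cells, $Q=H$.
- For a pinned column $j$, put $Q_{C^1j}=H_{C^1j}H_{C^2j}H_{C^3j}$.
- For a pinned row $i$, put $Q_{iv^0}=H_{iv^0}H_{iv^1}$.
- If $v$ occurs in $C$, put $Q_{C^1v^0}=1$.
- All other entries are zero.

Suppose that the formula has a satisfying assignment $z$. Fix all pinned lines. Send $v^0$ to $v^{z(v)}$, and send $C^1$ to a row $C^r$ whose literal is true. Complete the permutations within each reserved group. Then (5) holds.

Conversely, suppose that (5) holds. By rigidity, every pinned line is fixed. Suppose that $\pi(C^1)\notin\{C^1,C^2,C^3\}$. By extension, some pinned column has ones in these three rows and a zero in row $\pi(C^1)$, contradicting (5). Hence $\pi(C^1)=C^r$ for some $r$. Likewise, $\sigma(v^0)=v^{z(v)}$ for some $z(v)\in\{0,1\}$.

Let $v$ be the variable of the $r$-th literal of $C$. By (5), $H_{C^rv^{z(v)}}=1$, so that literal is true under $z$. Thus $z$ satisfies every clause. ∎

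### B.6. Proof of Theorem 4.2

Two independent uniform numbers agree within $\varepsilon\le1/2$ with probability at most $3/4$. The instances are therefore $\varepsilon$-isomorphic with probability at most $m!\,n!\,(3/4)^{mn}=o(1)$.

Put $L=\lceil2/\varepsilon\rceil$. Given a list of $d'\le d$ distinct rows, the *signature* of a column consists of its cost and its entries in those rows. Divide $[0,1]^{d'+1}$ into $T=L^{d'+1}\le N^{1/5}$ equal boxes.

By Hoeffding's inequality, a given box contains $n/T\pm n/(4T^2)$ signatures, except with probability $e^{-\Omega(N^{1/5})}$. Since $d\le\log_2N$, there are only $N^{O(\log N)}$ choices of a list and a box. With probability $1-o(1)$, the estimate holds for all of them in both instances. The corresponding estimate for row signatures holds as well.

After Spoiler lifts a pair of pebbles, at most $d$ pairs remain. Take column signatures with respect to the pebbled rows, listed in corresponding order in the two instances. After the pebbled columns are removed, each box contains $n/T\pm n/(2T^2)$ signatures.

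Join an unpebbled reference column to an unpebbled candidate column if their boxes are equal or share a face. Joined signatures agree within $2/L\le\varepsilon$ in every coordinate. Consider a nonempty set of reference columns that occupies $z$ boxes. If $z=T$, every unpebbled candidate column is a neighbor. Otherwise the neighbors fill at least $z+1$ boxes, and
$$z\Big(\frac nT+\frac n{2T^2}\Big)\le(z+1)\Big(\frac nT-\frac n{2T^2}\Big),$$
because $2z+1\le2T$. By Hall's theorem, the unpebbled columns have a perfect matching. The same argument matches the unpebbled rows.

Duplicator plays these matchings together with the pebbled pairs. Every choice of Spoiler then preserves agreement within $\varepsilon$, so Duplicator can play forever. ∎
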